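\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Successive Robust PCA and Fibonacci Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust principal components can be computed one at a time: fit a line with the smallest sum of Euclidean distances to the data, project along this line, and repeat. We determine how much is lost compared with fitting the whole subspace at once. If normalized data have total distance at most $\eps$ from a $K$-dimensional subspace, then the worst-case residual after $K$ steps has, as $\eps\to0$, the exact order
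\[
\Big(\eps\,\big(\log\tfrac1\eps\big)^{-F_{K-1}/2}\Big)^{1/F_{K+1}},
\]
where $F_j$ is the $j$-th Fibonacci number. Thus the sharp H\"older exponents are $1,\frac12,\frac13,\frac15,\frac18,\ldots$ The upper bound is independent of the dimension and the number of points. It covers exact line fits as well as those of a suitably initialized Weiszfeld-like algorithm. The lower bound needs only one outlier. Using the geometric median as offset moves the exponent on to the next Fibonacci number.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given centered data $y_1,\ldots,y_N\in\R^d$, principal component analysis (PCA) looks for a $K$-dimensional subspace with the smallest sum of squared distances to the data. Such a subspace can be built up direction by direction. One fits a line, projects the data onto its orthogonal complement, and continues with the projected points. This procedure, called deflation, loses nothing.

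A common way to reduce the influence of outliers is to sum the distances themselves. This leads to the \emph{joint model}
\begin{equation}\label{joint}
\opt_K:=\min_{\dim V=K}\ \sum_{i=1}^N\dist(y_i,V),
\end{equation}
see Ding et al.\ \cite{DZHZ}. Recovery guarantees for a convex relaxation of \eqref{joint} and for a gradient method were given in \cite{LMTZ,MZL}. If $K$ is part of the input, the problem is NP-hard \cite{CW}. Deflation with the same loss leads to the \emph{successive model}
\begin{equation}\label{succ}
a_j\in\argmin_{\|a\|=1}\sum_{i=1}^N\|P_aP_{a_{j-1}}\cdots P_{a_1}y_i\|,\qquad j=1,\ldots,K,
\end{equation}
where $P_a:=I_d-aa^\tT$. It was treated by Keeling and Kunisch \cite{KK} and by Neumayer, Nimmer, Setzer and Steidl \cite{NNSS}. The latter authors derived a Weiszfeld-like algorithm for the single steps and proved its convergence to a critical point.

The two models have different solutions in general. This was pointed out in \cite{NNSS}, and an example is shown in \cite[Fig.~2]{NNSS2}. Lerman and Maunu \cite{LM} argue informally that errors of size $\eps$ in the single steps of a sequential robust method can add up to order $K\eps$. For classical PCA with inexactly computed eigenvectors, Liao et al.\ \cite{LKBK} proved bounds which are linear in the errors of the single steps, with factors depending on the spectral gaps. Deflation along randomly sampled directions is the basis of the approximation algorithm for \eqref{joint} by Shyamalkumar and Varadarajan \cite{SV}. None of these results applies to the best-fitting directions in \eqref{succ}, and we know of no earlier bound for their residual in terms of $\opt_K$.

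In this paper, we ask how well the successive model fits the data if the joint model fits them well. Let $R_K$ be the sum of the distances of the data from $\mathrm{span}\{a_1,\ldots,a_K\}$, and let
\[
F_{-1}=1,\qquad F_0=0,\qquad F_{j+1}=F_j+F_{j-1}.
\]
We prove that there is an absolute constant $C$ with
\[
R_K\le C\,\opt_K^{1/F_{K+1}}\,R_1^{1-1/F_{K+1}},
\]
and that the exponent $1/F_{K+1}$ is optimal for every $K$. For data with $\sum_i\|y_i\|\le1$ we also find the exact logarithmic correction. In particular, the ratio $R_K/\opt_K$ is unbounded already for $K=2$, and the exponent decays exponentially in $K$ at the rate of the golden ratio. This happens even if every step in \eqref{succ} is solved exactly.

The Fibonacci numbers appear because two error quantities have to be followed through the deflation: the sum $\alpha$ of the distances to a comparison subspace, and a weighted sum $\beta$ of their squares. For normalized data and up to constants, one step turns them into numbers $\alpha',\beta'$ with $\beta'\le\alpha$ and $\alpha'\beta'\le\beta$.

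\paragraph{Outline of the paper}
Section~\ref{sec:prelim} fixes the method and defines its worst-case error. In Section~\ref{sec:upper} we study one deflation step and deduce the upper bounds. Section~\ref{sec:lower} contains the matching construction and the main result, Theorem~\ref{thm:main}. The geometric median as offset is treated in Section~\ref{sec:offset}, and conclusions are drawn in Section~\ref{sec:concl}.

\section{Successive Robust PCA}\label{sec:prelim}

We write $\Pi_V$ for the orthogonal projection onto a subspace $V$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which depend only on $K$. Data points may be repeated, and points equal to zero are left out of all sums.

The energy of a unit vector $a$ and the \emph{anchor set} are
\[
E(a):=\sum_{i=1}^N\|P_ay_i\|,\qquad \mathcal A:=\Big\{\pm\frac{y_i}{\|y_i\|}:\ y_i\neq0\Big\}.
\]
For a unit vector $a$ we set
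\begin{equation}\label{Gmu}
t_i:=\langle a,y_i\rangle,\quad r_i:=\|P_ay_i\|,\quad
G_a:=\sum_{r_i>0}t_i\frac{P_ay_i}{r_i},\quad \mu_a:=\sum_{r_i=0}|t_i|.
\end{equation}
Following \cite{NNSS}, we call $a$ \emph{critical} if $\|G_a\|\le\mu_a$. In this case there are vectors $g_i$ with
\begin{equation}\label{crit}
\sum_i t_ig_i=0,\qquad \|g_i\|\le1,\qquad g_i=P_ay_i/r_i\quad\text{if } r_i>0.
\end{equation}
Indeed, for $r_i=0$ one can take $g_i=-\mathrm{sgn}(t_i)G_a/\mu_a$. We call $a$ \emph{admissible} if it is critical and $E(a)\le E(b)$ for all $b\in\mathcal A$.

\begin{remark}\label{rem:adm}
\begin{enumerate}
\item Every global minimizer of $E$ on the sphere is admissible, since the one-sided derivative of $E$ in a direction $h\perp a$ equals $\mu_a\|h\|-\langle G_a,h\rangle$.
\item By \cite[Lemma~4.2 and Theorem~4.7]{NNSS}, the Weiszfeld-like iteration does not increase $E$ and converges to a critical point. If it is started at an anchor direction of smallest energy, its limit is therefore admissible. Some condition of this kind is necessary. For the data $e_1,\eps e_2$, the direction $e_2$ is critical and has energy $1$, while $\opt_1\le\eps$.
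\item An admissible direction lies in the span of the data. For $a\in\mathcal A$ this is clear. Otherwise $G_a=0$ means $\sum_i t_iy_i/r_i=(\sum_i t_i^2/r_i)\,a$, and some $t_i$ is nonzero because $E(a)<\sum_i\|y_i\|$.
\end{enumerate}
\end{remark}

\begin{algorithm}[htb]
\caption{Successive Robust PCA}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $y_i^{(0)}:=y_i\in\R^d$, $i=1,\ldots,N$, and $K\le d$
\For{$j=1,\ldots,K$}
\State choose an admissible direction $a_j$ for the data $y_i^{(j-1)}$
\State $y_i^{(j)}:=P_{a_j}y_i^{(j-1)}$, $i=1,\ldots,N$
\EndFor
\end{algorithmic}
\end{algorithm}

By Remark~\ref{rem:adm}, the directions of Algorithm~\ref{alg} are orthonormal. Hence its residuals are
\[
R_j:=\sum_i\|y_i^{(j)}\|=\sum_i\dist\big(y_i,\mathrm{span}\{a_1,\ldots,a_j\}\big),\qquad j=0,\ldots,K.
\]
If some $R_j$ vanishes, we stop and set the later ones to zero. The \emph{worst-case error} is
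\[
\omega_K(\eps):=\sup\{R_K:\ R_0\le1,\ \opt_K\le\eps\},
\]
where the supremum runs over all $d$, $N$, all data and all runs of the algorithm.

\section{Error Propagation}\label{sec:upper}

We begin with three lemmata on a single step. Let $a$ be admissible for nonzero data $y_i$, let $t_i,r_i$ be as in \eqref{Gmu}, and let $V$ be any subspace of dimension $k\ge1$. We set
\[
h_i:=\dist(y_i,V),\qquad R:=\sum_i\|y_i\|,\qquad \alpha:=\sum_ih_i,\qquad \beta:=\sum_i\frac{h_i^2}{\|y_i\|}.
\]
The Cauchy--Schwarz inequality and $h_i\le\|y_i\|$ give
\begin{equation}\label{CS}
\alpha^2/R\le\beta\le\alpha\le R.
\end{equation}
Write $a=\sqrt{1-\theta^2}\,v+\theta\nu$ with $\theta:=\dist(a,V)$ and unit vectors $v\in V$, $\nu\perp V$. If $\theta=0$, we take $\nu=0$ instead. As in the rotation argument of \cite{SV}, we exchange $v$ for $a$. The subspace
\[
V':=V\cap v^\perp
\]
has dimension $k-1$ and is orthogonal to $a$. By $h_i',R',\alpha',\beta'$ we denote the above quantities for the projected data $P_ay_i$ and the subspace $V'$. Then $R'=E(a)$ and $h_i'=\dist(y_i,V'+\R a)\le r_i$. Moreover,
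\begin{equation}\label{hprime}
h_i'\le h_i+\theta\|y_i\|,\qquad \sqrt{1-\theta^2}\,h_i'\le h_i+\theta|t_i|.
\end{equation}
The first inequality follows from $\dist(v,\R a)=\theta$. For the second one, let $x$ be the component of $P_ay_i$ orthogonal to $V'$. Then $\|x\|=h_i'$ and $\|\Pi_Vx\|=|\langle x,P_av\rangle|\le\theta h_i'$, while $\dist(x,V)=\dist(y_i-t_ia,V)\le h_i+\theta|t_i|$.

The points with indices in
\[
I:=\{i:\ \theta|t_i|>2h_i\}
\]
pull $a$ towards $V$. At a critical point, the other points have to balance this pull. The next lemma makes this quantitative.

\begin{lemma}\label{lem:balance}
We have $r_i>0$ for $i\in I$. Let $\gamma_i:=\min\{1,3h_i/r_i\}$, with $\gamma_i:=1$ if $r_i=0$, and
\[
\sigma:=\sum_{i\in I}\frac{t_i^2}{r_i},\qquad D:=\sum_{i\notin I}h_i\gamma_i.
\]
Then $\theta^2\sigma\le4D$, $D\le\alpha$ and $\theta D\le5\beta$. In particular,
\begin{equation}\label{sigma}
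\theta^2\sigma\le4\alpha,\qquad \theta^3\sigma\le20\beta.
\end{equation}
\end{lemma}

\begin{proof}
It holds $\langle P_ay_i,\nu\rangle=\langle y_i,\nu\rangle-\theta t_i$ and $|\langle y_i,\nu\rangle|\le h_i$. For $i\in I$ this gives $t_i\langle P_ay_i,\nu\rangle<-\frac\theta2t_i^2$, so that $r_i>0$. For $i\notin I$ it gives $|\langle P_ay_i,\nu\rangle|\le3h_i$, so that $|\langle g_i,\nu\rangle|\le\gamma_i$. Taking the inner product of the equation in \eqref{crit} with $\nu$, we get
\[
\frac\theta2\,\sigma\le\sum_{i\notin I}|t_i|\gamma_i.
\]
Multiplication by $2\theta$ yields $\theta^2\sigma\le4D$. The bound $D\le\alpha$ is clear. Finally, for $i\notin I$ we have
\[
\theta\|y_i\|\gamma_i\le\theta|t_i|+r_i\gamma_i\le5h_i.
\]
Multiplying by $h_i/\|y_i\|$ and summing, we obtain $\theta D\le5\beta$.
\end{proof}

\begin{lemma}\label{lem:step}
It holds
\[
\beta'\le400k\,\alpha,\qquad \alpha'\beta'\le400k\,R\,\beta.
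\]
\end{lemma}

\begin{proof}
\textbf{Case 1}: Let $\theta\le\frac12$. We use the second inequality in \eqref{hprime}. For $i\in I$ it gives $(h_i')^2\le3\theta^2t_i^2$. For $i\notin I$ with $r_i>0$ it gives $h_i'\le2\sqrt3\,h_i$. Together with $h_i'\le r_i$ this implies $h_i'/r_i\le\frac2{\sqrt3}\gamma_i$, and thus $(h_i')^2/r_i\le4h_i\gamma_i$. By Lemma~\ref{lem:balance},
\[
\beta'\le3\theta^2\sigma+4D\le16D\le16\alpha.
\]
The first inequality in \eqref{hprime} and \eqref{CS} now yield
\[
\alpha'\beta'\le16(\alpha+\theta R)D\le16(\alpha^2+5R\beta)\le96R\beta.
\]

\textbf{Case 2}: Let $\theta>\frac12$. Since $\beta'\le\alpha'\le R$ and $\beta\le\alpha$, it suffices to show $R\le400k\beta$. Set $M:=\sum_iy_iy_i^\tT/\|y_i\|$. For every unit vector $b$,
\[
R-E(b)=\sum_i\frac{\langle b,y_i\rangle^2}{\|y_i\|+\|P_by_i\|}\in\big[\tfrac12b^\tT Mb,\ b^\tT Mb\big].
\]
The average of $b^\tT Mb$ over the anchor directions $b=y_i/\|y_i\|$, with weights $\|y_i\|/R$, equals
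\[
\frac{\tr(M^2)}R\ge\frac{(\tr(\Pi_VM))^2}{kR}=\frac{(R-\beta)^2}{kR}\ge\frac{R-2\beta}k.
\]
As $a$ is admissible, we conclude with \eqref{sigma} that
\[
\frac{R-2\beta}{2k}\le a^\tT Ma=\sum_i\frac{t_i^2}{\|y_i\|}\le\sigma+\frac{4\beta}{\theta^2}\le176\beta.
\]
Hence $R\le354k\beta$.
\end{proof}

For $k=2$ there is a logarithmic gain. The reason is that in the plane $E$ is concave between neighboring anchor directions, a fact also used in \cite[Lemma~5.1]{NNSS}. A nearly optimal line must therefore have data close to it on many scales.

\begin{lemma}\label{lem:log}
There are absolute constants $C,\xi_0>0$ with the following property. If $k=2$, $R\le1$ and $\xi:=\alpha'\in(0,\xi_0]$, then, with $L:=\log(1/\xi)$,
\[
\xi^2\sqrt L\le C\alpha,\qquad \xi^3\sqrt L\le C\beta.
\]
\end{lemma}

\begin{proof}
Throughout, $\xi$ is assumed to be sufficiently small.

1. If $\alpha\ge\xi^{4/3}$, then $\beta\ge\xi^{8/3}$ by \eqref{CS}, and both claims hold. If $R'\le L^{-1/2}$, then $\beta'\ge\xi^2/R'\ge\xi^2\sqrt L$, and both claims follow from Lemma~\ref{lem:step}. So let $\alpha<\xi^{4/3}$ and $R'>L^{-1/2}$. By \eqref{hprime} we have $\theta\ge\xi-\alpha\ge\xi/2$, and therefore
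\begin{equation}\label{high}
\sum_{i\notin I}|t_i|\le\frac{2\alpha}\theta\le4\xi^{1/3}.
\end{equation}
In view of \eqref{sigma}, it remains to prove $\sigma\ge\sqrt L/11$.

2. Let $u$ be a unit vector spanning $V'$, and set $W:=\mathrm{span}\{a,u\}$ and $u_i:=\langle u,y_i\rangle$. The energy of the planar data $\Pi_Wy_i$ is
\[
f(\varphi):=\sum_i|u_i\cos\varphi-t_i\sin\varphi|.
\]
We claim that
\begin{equation}\label{planar}
\min f\ge R'-3\sqrt\xi.
\end{equation}
Let $J:=\{i:h_i'\le\sqrt\xi\,\|y_i\|\}$. Then $\sum_{i\notin J}\|y_i\|\le\sqrt\xi<R'$, so $J$ is nonempty. The part of $f$ belonging to $J$ is periodic, and it is concave between consecutive zeros of its summands. Thus it attains its minimum at such a zero, that is, at a line $\ell=\R\,\Pi_Wy_l$ with $l\in J$. Since $\dist(y_i,W)=h_i'$, we get
\[
\sum_i\dist(y_i,\ell)\le\min f+\xi+\sqrt\xi.
\]
The sine of the angle between $\ell$ and $y_l$ is at most $\sqrt\xi$. Hence $E(y_l/\|y_l\|)\le\min f+3\sqrt\xi$, and \eqref{planar} follows since $a$ is admissible.

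3. Let $\varphi\in(0,\frac\pi4]$ and $s:=\tan\varphi$. From $|u_i|\le r_i$ we obtain
\[
\frac{f(\varphi)+f(-\varphi)}{2\cos\varphi}=\sum_i\max\{|u_i|,s|t_i|\}\le R'+\sum_i(s|t_i|-r_i)_+.
\]
By \eqref{planar}, the left-hand side is at least $\sqrt{1+s^2}\,(R'-3\sqrt\xi)\ge(1+\frac{s^2}3)R'-5\sqrt\xi$. With \eqref{high} this gives
\[
\sum_{i\in I}(s|t_i|-r_i)_+\ge\frac{R's^2}3-9\xi^{1/3},\qquad 0<s\le1.
\]
We multiply by $s^{-3}$ and integrate over $[\xi^{1/7},1]$. Since $\int_0^\infty(s|t_i|-r_i)_+\,s^{-3}\,\mathrm ds=t_i^2/(2r_i)$, we arrive at
\[
\frac\sigma2\ge\frac{R'L}{21}-\frac92\xi^{1/21}\ge\frac{\sqrt L}{22}. \qedhere
\]
\end{proof}

We now chain these estimates. For $0<\eps<1$ let
\[
\Phi_K(\eps):=\Big(\eps\,\big(\log\tfrac1\eps\big)^{-F_{K-1}/2}\Big)^{1/F_{K+1}}.
\]

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all $K$ and all data, every run of Algorithm~\ref{alg} satisfies
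\[
R_K\le C\Big(\opt_K\prod_{j=1}^{K-1}R_j^{F_j}\Big)^{1/F_{K+1}}\le C\,\opt_K^{1/F_{K+1}}R_1^{1-1/F_{K+1}}.
\]
\item For every $K\ge1$ and all sufficiently small $\eps>0$, it holds $\omega_K(\eps)\lesssim\Phi_K(\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $R_K>0$.

1. Let $V_0$ be a minimizer in \eqref{joint}, and let $V_j:=V_{j-1}'$ be formed with the direction $a_j$. Denote by $\alpha_j,\beta_j$ the quantities $\alpha,\beta$ for the data $y_i^{(j)}$ and the subspace $V_j$. Then $\alpha_0=\opt_K$. Since $V_K=\{0\}$, we also have $\alpha_K=\beta_K=R_K$. With $c_j:=400(K-j)$, Lemma~\ref{lem:step} gives for all integers $p,q\ge0$
\begin{equation}\label{pq}
\alpha_{j+1}^q\beta_{j+1}^{p+q}=\beta_{j+1}^p(\alpha_{j+1}\beta_{j+1})^q\le c_j^{p+q}R_j^q\,\alpha_j^p\beta_j^q.
\end{equation}
Taking $(p,q)=(F_{j-1},F_j)$, we obtain by induction
\begin{equation}\label{chain}
\alpha_m^{F_{m-1}}\beta_m^{F_m}\le\opt_K\prod_{j=0}^{m-1}c_j^{F_{j+1}}R_j^{F_j},\qquad m=0,\ldots,K.
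\end{equation}
For $m=K$ the left-hand side is $R_K^{F_{K+1}}$. Since $F_{j+1}\ge\frac32F_j$ for $j\ge2$,
\[
\prod_{j=0}^{K-1}c_j^{F_{j+1}/F_{K+1}}\le\prod_{k=1}^\infty(400k)^{(2/3)^{k-1}}=:C<\infty.
\]
This proves the first inequality. The second one follows from $R_j\le R_1$ and $\sum_{j=1}^{K-1}F_j=F_{K+1}-1$.

2. The case $K=1$ is contained in part 1. Let $K\ge2$, $R_0\le1$ and $\opt_K\le\eps$, and set $\xi:=\alpha_{K-1}$. By Lemma~\ref{lem:step}, $0<R_K=\beta_K\le400\xi$. From \eqref{chain} with $m=K-1$ and $\beta_{K-1}\ge\xi^2$ we get $\xi^{F_{K+1}}\lesssim\eps$. For small $\eps$, we thus have $\xi\le\xi_0$ and $L=\log(1/\xi)\gtrsim\log(1/\eps)$. Lemma~\ref{lem:log} for the plane $V_{K-2}$ and \eqref{chain} with $m=K-2$ yield
\[
\xi^{F_{K+1}}L^{F_{K-1}/2}=\big(\xi^2\sqrt L\big)^{F_{K-3}}\big(\xi^3\sqrt L\big)^{F_{K-2}}\lesssim\eps.
\]
Hence $R_K\lesssim\xi\lesssim\Phi_K(\eps)$.
\end{proof}

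\section{Worst-Case Analysis}\label{sec:lower}

In this section, we construct data for which Theorem~\ref{thm:upper} is sharp. As in Kahan's example for the pivoted QR decomposition \cite{Kahan}, the data have a triangular structure which makes the greedy method select the coordinate axes. Since $E$ is not convex, we first need a way to certify global minimizers.

\begin{lemma}\label{lem:cert}
Let $e\perp u$ be unit vectors and $a=ce+su$ with $c,s\ge0$ and $c^2+s^2=1$. For $y=te+z$ with $z\perp e$, $z\ne0$, set $g:=z/\|z\|$ and
\[
\Delta(y):=\|cz-tsu\|-\langle g,cz-tsu\rangle.
\]
For $z=0$ set $\Delta(y):=0$. Then
\begin{equation}\label{cert}
E(a)-E(e)\ge s(\mu_e-\|G_e\|)-s^2E(e)+\sum_i\Delta(y_i).
\end{equation}
For $z\neq0$ we have
\begin{equation}\label{Delta}
\Delta(y)\ge\frac{t^2s^2(1-\langle g,u\rangle^2)}{2(\|z\|+|t|)}\ge0,\qquad
\Delta(y)\ge|t|s+ts\langle g,u\rangle-2\|z\|.
\end{equation}
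\end{lemma}

\begin{proof}
A direct computation gives $\|P_ay\|^2=\|cz-tsu\|^2+s^2(\|z\|^2-\langle z,u\rangle^2)$. Therefore $\|P_ay\|=s|t|$ if $z=0$, and otherwise
\[
\|P_ay\|\ge c\|z\|-st\langle g,u\rangle+\Delta(y).
\]
Summation and $c\ge1-s^2$ yield \eqref{cert}. With $x:=cz-tsu$, the first bound in \eqref{Delta} follows from $2\|x\|\Delta(y)\ge\|x\|^2-\langle g,x\rangle^2$. The second one follows from $\|x\|\ge|t|s-\|z\|$.
\end{proof}

Let $K\ge2$, let $n$ be a large integer, and set $\kappa:=10^{-4}$ and $\delta:=n^{-1/2}$. We define
\[
\tau_K:=2^{-n},\qquad \tau_{K-1}:=\delta\,2^{-n},\qquad \tau_j:=\tau_{j+1}\tau_{j+2},\quad j=K-2,\ldots,0.
\]
Then $\tau_j\le2^{-n}$ for all $j$, and
\begin{equation}\label{tau0}
\tau_0=\tau_{K-1}^{F_K}\tau_K^{F_{K-1}}=\tau_{K-1}^{F_{K+1}}\,n^{F_{K-1}/2}=2^{-nF_{K+1}}n^{-F_K/2}.
\end{equation}
Further, let $\rho_m:=\delta2^{-m}$ for $m=0,\ldots,n$, and let $\lambda_0:=1$ and $\lambda_m:=480\,\delta\rho_m$ for $m\ge1$. Note that $\rho_n=\tau_{K-1}$. Our data in $\R^{K+1}$ consist of the following blocks.
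\begin{itemize}
\item[i)] The block $B_0$ is the single point $\tau_2e_1$.
\item[ii)] For $j=1,\ldots,K-2$, the block $B_j$ consists of the four points $\kappa^j(e_j+\tau_{j+2}w)$ with
\[
w=-e_{j+1},\qquad w=\tfrac12(e_{j+1}+3\tau_{j+1}e_{K+1}),\qquad w=\pm e_K+\tau_{j+1}e_{K+1}.
\]
\item[iii)] The block $B_{K-1}$ consists of the pairs
\[
\kappa^{K-1}\lambda_m\,(e_{K-1}\pm\rho_me_K+\tau_{K-1}e_{K+1}),\qquad m=0,\ldots,n.
\]
\end{itemize}
By the recursion for $\tau_j$, all points except the \emph{outlier} $\tau_2e_1$ lie in the hyperplane
\[
V:=\Big\{x\in\R^{K+1}:\ x_{K+1}=\sum_{j=1}^{K-1}\tau_jx_j\Big\}.
\]
The outlier has distance at most $\tau_1\tau_2=\tau_0$ from $V$.

The idea is as follows. The outlier has length $\tau_2$, makes an angle of about $\tau_1$ with $V$, and captures the first direction. The projection then turns the first point of $B_1$ into a new outlier, whose length has order $\tau_3$ and whose angle is about $\tau_1/\tau_3=\tau_2$. This point captures the second direction, and so on. The remaining points keep the forces in balance.

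\begin{lemma}\label{lem:example}
For sufficiently large $n$, these data satisfy $R_0\le\frac12$ and $\opt_K\le\tau_0$. In step $j=1,\ldots,K-1$ of Algorithm~\ref{alg}, the vectors $\pm e_j$ are the only global minimizers and the only admissible directions. Every run satisfies $R_K\ge\kappa^{K-1}\tau_{K-1}$.
\end{lemma}

\begin{proof}
For large $n$ and $i\ge1$, the norms of the points in $B_i$ sum to at most $5\kappa^i$. This gives $R_0\le\frac12$, and $\opt_K\le\tau_0$ was shown above.

Let $j\le K-1$, and assume that the first $j-1$ coordinates have been set to zero by the previous steps. We apply Lemma~\ref{lem:cert} to the current data with $e=e_j$, and show that
\begin{equation}\label{growth}
E(a)-E(e_j)\ge\tfrac18\mu s,\qquad \mu:=\kappa^{j-1}\tau_{j+1}.
\end{equation}
Only points from $B_{j-1}$ and $B_j$ have a nonzero $j$-th coordinate. The first point of $B_{j-1}$ is now $\pm\mu e_j$, so that $e_j$ is an anchor direction and $\mu_{e_j}=\mu$. Consequently, \eqref{growth} implies both assertions on step $j$. If $j\ge2$, the second point of $B_{j-1}$ contributes a vector of norm $\mu/2$ to $G_{e_j}$, and the other two contribute nothing. In both cases below we check that $B_j$ contributes a vector of norm at most $\mu/4$. Then \eqref{cert} reduces \eqref{growth} to
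\begin{equation}\label{goal}
s^2E(e_j)\le\tfrac18\mu s+\sum_{y\in B_j}\Delta(y).
\end{equation}

\textbf{Case 1}: Let $j\le K-2$. The points of $B_j$ have $t=\kappa^j$ and $g=w/\|w\|$. The sum of the first two vectors $g$ has norm at most $3\tau_{j+1}$, and that of the last two at most $2\tau_{j+1}$. So the contribution to $G_{e_j}$ has norm at most $5\kappa^j\tau_{j+1}=5\kappa\mu$.

The blocks $B_0,\ldots,B_j$ contribute $O(2^{-n})$ to $E(e_j)$. Hence $E(e_j)\le6\kappa^{j+1}$ for large $n$. The first and the third point of $B_j$ have orthogonal vectors $g$ and satisfy $\|z\|\le\kappa^j$. By the first bound in \eqref{Delta}, their values $\Delta$ sum to at least $\kappa^js^2/4$. This proves \eqref{goal}.

\textbf{Case 2}: Let $j=K-1$. The $m$-th pair has $t=\kappa^{K-1}\lambda_m$ and $\|z\|\le\sqrt2\,t\rho_m$, and its unit vectors $g_\pm$ satisfy
\[
\|g_++g_-\|=\frac{2\tau_{K-1}}{(\rho_m^2+\tau_{K-1}^2)^{1/2}}\le\min\Big\{\sqrt2,\frac{2\tau_{K-1}}{\rho_m}\Big\}.
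\]
Since $\sum_m\lambda_m/\rho_m=1/\delta+480n\delta=481/\delta$, the contribution of $B_{K-1}$ to $G_{e_j}$ has norm at most $962\kappa^{K-1}\tau_K=962\kappa\mu<\mu/4$. Moreover, for large $n$,
\[
E(e_j)\le2\sqrt2\,\kappa^{K-1}\sum_m\lambda_m\rho_m+O(2^{-n})\le3\kappa^{K-1}\delta.
\]
If $s<20\rho_n$, then $s^2E(e_j)\le60\kappa\delta^2\mu s\le\mu s/8$. Otherwise, let $m$ be the smallest index with $s\ge20\rho_m$. Then $\lambda_m\ge12\delta s$. For $m=0$ this holds since $\delta$ is small, and for $m\ge1$ since $s<40\rho_m$. By the second bound in \eqref{Delta}, the values $\Delta$ of the $m$-th pair sum to at least
\[
t\big((2-\sqrt2)s-4\sqrt2\rho_m\big)\ge\frac{ts}4\ge3\kappa^{K-1}\delta s^2.
\]
Again \eqref{goal} follows.

After $K-1$ steps, the data lie in $\mathrm{span}\{e_K,e_{K+1}\}$, and so does the last direction $a_K=pe_K+qe_{K+1}$. The pair $m=0$ alone gives
\[
R_K\ge2\kappa^{K-1}\max\{\delta|q|,\tau_{K-1}|p|\}\ge\sqrt2\,\kappa^{K-1}\tau_{K-1}. \qedhere
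\]
\end{proof}

Together, the two bounds determine the worst-case error.

\begin{theorem}\label{thm:main}
For every $K\ge1$ and all sufficiently small $\eps>0$,
\[
\omega_K(\eps)\asymp\Big(\eps\,\big(\log\tfrac1\eps\big)^{-F_{K-1}/2}\Big)^{1/F_{K+1}}.
\]
The same order is obtained if only global minimizers are allowed in Algorithm~\ref{alg}, $d=K+1$, $N\lesssim\log(1/\eps)$, and all data points but one lie in a $K$-dimensional subspace.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For $K=1$, the data $\frac12e_1,\eps e_2$ have $R_1\ge\opt_1=\eps$. For $K\ge2$, let $n$ be the smallest integer with $\tau_0\le\eps$. The last expression in \eqref{tau0} shows that $\tau_0\gtrsim\eps$ and $n\asymp\log(1/\eps)$. The data of Lemma~\ref{lem:example} consist of $N=2n+4K-5$ points, and by \eqref{tau0},
\[
R_K\gtrsim\tau_{K-1}=\big(\tau_0\,n^{-F_{K-1}/2}\big)^{1/F_{K+1}}\gtrsim\Phi_K(\eps). \qedhere
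\]
\end{proof}

\begin{remark}
\begin{enumerate}
\item Classical PCA does much better on these data, even when measured by the robust loss. Its sum of squared distances is at most $\tau_0^2$, so its sum of distances is at most $\sqrt N\tau_0\lesssim\eps\sqrt{\log(1/\eps)}$.
\item For large $n$, the joint model recovers $V$ exactly. To see this, take one point from each of $B_1,\ldots,B_{K-2}$, and the sum and the difference of the pair $m=0$. These $K$ vectors lie in $V$, have norms $\gtrsim\delta$, and their directions tend to $e_1,\ldots,e_K$. Replacing $V$ by a hyperplane with unit normal $\nu'$ therefore costs $\gtrsim\delta\|\Pi_V\nu'\|$ on the inliers. It saves at most $\sqrt2\,\tau_2\|\Pi_V\nu'\|$ on the outlier, and $\tau_2/\delta\to0$. In contrast, the direction $a_{K-1}$ has distance $\asymp\Phi_K(\eps)$ from $V$.
\item Scaling all data points to the same length in advance does not remove the effect. Multiplying the points by factors in $[1-\eta,1]$ changes the left-hand side of \eqref{growth} by at most $\eta s$. We can thus make all lengths rational without changing $a_1,\ldots,a_{K-1}$. Splitting each point into parallel copies of one common length then leaves all energies unchanged.
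\end{enumerate}
\end{remark}

\section{Remarks on the Offset}\label{sec:offset}

Uncentered data $x_1,\ldots,x_N$ are usually shifted by a geometric median $b\in\argmin_x\sum_i\|x-x_i\|$. It was shown in \cite[Section~5]{NNSS} that the best affine subspace need not pass through $b$. We now determine the cost of this choice for the successive model.

We apply Algorithm~\ref{alg} to $y_i:=(x_i-b)/N$. Then $R_K$ is the mean distance of the $x_i$ from $b+\mathrm{span}\{a_1,\ldots,a_K\}$. Let $\tilde\omega_K(\eps)$ be the supremum of $R_K$ over all data, medians and runs such that $R_0\le1$ and the $x_i$ have mean distance at most $\eps$ from some $K$-dimensional affine subspace.

\begin{lemma}\label{lem:median}
Let $b$ be a geometric median of the $x_i$, and let $b^*+V$ be an affine subspace. Then
\[
\sum_{x_i\ne b}\frac{\dist(x_i-b,V)^2}{\|x_i-b\|}\le12\sum_{i=1}^N\dist(x_i,b^*+V).
\]
\end{lemma}

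\begin{proof}
Set $h_i:=\dist(x_i,b^*+V)$, $r_i:=\|x_i-b\|$ and $\theta:=\dist(b,b^*+V)$. Then $h_i':=\dist(x_i-b,V)\le\min\{r_i,h_i+\theta\}$, which settles the case $\theta=0$. Otherwise, write $\Pi_{V^\perp}(b-b^*)=\theta\nu$ and let $I:=\{i:\theta>2h_i\}$. For $i\in I$ we have $\langle x_i-b,\nu\rangle<-\theta/2$, so that $r_i>0$. Since $b$ is a median, $\sum_ig_i=0$ for vectors with $\|g_i\|\le1$ and $g_i=(x_i-b)/r_i$ if $r_i>0$. Taking the inner product with $2\theta\nu$, we get
\[
\theta^2\sum_{i\in I}\frac1{r_i}\le\sum_{i\notin I}2\theta\le4\sum_ih_i.
\]
The claim follows, since $(h_i')^2\le\frac94\theta^2$ for $i\in I$, and $(h_i')^2\le3h_ir_i$ for $i\notin I$.
\end{proof}

\begin{theorem}\label{thm:offset}
For all sufficiently small $\eps>0$, it holds $\tilde\omega_1(\eps)\asymp\sqrt\eps$ and
\[
\tilde\omega_K(\eps)\asymp\Phi_{K+1}(\eps)=\Big(\eps\,\big(\log\tfrac1\eps\big)^{-F_K/2}\Big)^{1/F_{K+2}},\qquad K\ge2.
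\]
\end{theorem}

\begin{proof}
1. For the upper bound, we repeat the proof of Theorem~\ref{thm:upper}, where $V_0$ is now the direction space of the affine subspace. Lemma~\ref{lem:median} gives $\beta_0\le12\eps$. Using \eqref{pq} with $(p,q)=(F_j,F_{j+1})$, we obtain
\[
\alpha_m^{F_m}\beta_m^{F_{m+1}}\lesssim\eps,\qquad m=0,\ldots,K.
\]
For $K=m=1$ this reads $R_1^2\lesssim\eps$. For $K\ge2$, let again $\xi:=\alpha_{K-1}\gtrsim R_K$ and $L:=\log(1/\xi)$. The case $m=K-1$ gives $\xi^{F_{K+2}}\lesssim\eps$, and hence $L\gtrsim\log(1/\eps)$. The case $m=K-2$ and Lemma~\ref{lem:log} then give $\xi^{F_{K+2}}L^{F_K/2}\lesssim\eps$, as required.

2. For the lower bound with $K\ge2$, take the data of Section~\ref{sec:lower} with $K+1$ in place of $K$, and a large integer $T$. We form the following points in $e_1^\perp$:
\begin{itemize}
\item $T$ copies of $P_{e_1}y$ for each of the four points $y\in B_1$,
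\item $\lfloor5T\tau_2\rfloor+1$ copies of the origin,
\item the two points $\pm\frac T2y$ for each $y\in B_j$, $j\ge2$.
\end{itemize}
By Case 1 in the proof of Lemma~\ref{lem:example}, the unit vectors of the nonzero points have a sum of norm at most $5T\tau_2$. This is less than the multiplicity of the origin, so the origin is the unique geometric median.

The points of the first kind lie in the $K$-dimensional affine subspace $\{z\perp e_1:\kappa e_1+z\in V\}$. All other points have distance at most $\kappa\tau_1$ from it. Since $N/T\to4+5\tau_2$ as $T\to\infty$, the mean distance is at most $\tau_1\tau_2=\tau_0$ for large $T$, and $R_0\le1$.

In each step, the energy of the $y_i=x_i/N$ is $T/N$ times the energy of the original data one step later. Hence Lemma~\ref{lem:example} gives $R_K\ge\frac15\kappa^K\tau_K$. Choosing $n$ as in the proof of Theorem~\ref{thm:main}, we get $R_K\gtrsim\Phi_{K+1}(\eps)$.

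3. For $K=1$, let $h:=\sqrt{\eps/3}$. Take $T$ copies of each of the points $(\pm\frac12,h)^\tT$, and $\lfloor4Th\rfloor+1$ copies of the origin. As above, the origin is the unique median. For large $T$, the mean distance from the line through the two nonzero points is at most $3h^2=\eps$, while $R_1\ge\sqrt2\,hT/N\ge h/3$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined the worst-case residual of the successive robust PCA, up to constants depending on $K$, for linear subspaces and for affine subspaces through the geometric median. The method is stable uniformly in the dimension and the number of points, but only with the H\"older exponents $1/F_{K+1}$ and $1/F_{K+2}$, respectively. The lower bounds hold for exact minimizers, so a better solver for the single steps cannot improve them.

Our examples are adversarial and need very small $\eps$. They do not contradict the good results reported for image data in \cite{NNSS}. It would be interesting to know which assumptions on the distribution of the inliers restore a linear bound, and how the exponents change for sums of $p$-th powers of the distances with $1<p<2$.

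\begin{thebibliography}{99}

\bibitem{CW}
K.~L. Clarkson and D.~P. Woodruff.
Input sparsity and hardness for robust subspace approximation.
In \emph{Proc. 56th IEEE Symposium on Foundations of Computer Science}, 2015.

\bibitem{DZHZ}
C.~Ding, D.~Zhou, X.~He, and H.~Zha.
$R_1$-PCA: Rotational invariant $L_1$-norm principal component analysis for robust subspace factorization.
In \emph{Proc. 23rd International Conference on Machine Learning}, 2006.

\bibitem{Kahan}
W.~Kahan.
Numerical linear algebra.
\emph{Canadian Mathematical Bulletin}, 9, 1966.

\bibitem{KK}
S.~L. Keeling and K.~Kunisch.
Robust $\ell_1$ approaches to computing the geometric median and principal and independent components.
\emph{Journal of Mathematical Imaging and Vision}, 56, 2016.

\bibitem{LM}
G.~Lerman and T.~Maunu.
An overview of robust subspace recovery.
\emph{Proceedings of the IEEE}, 106, 2018. arXiv:1803.01013.

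\bibitem{LMTZ}
G.~Lerman, M.~McCoy, J.~A. Tropp, and T.~Zhang.
Robust computation of linear models by convex relaxation.
\emph{Foundations of Computational Mathematics}, 15, 2015. arXiv:1202.4044.

\bibitem{LKBK}
F.~Liao, J.~L. Kim, C.~Barnum, and A.~Kyrillidis.
On the error-propagation of inexact Hotelling's deflation for principal component analysis.
In \emph{Proc. 41st International Conference on Machine Learning}, 2024. arXiv:2310.04283.

\bibitem{MZL}
T.~Maunu, T.~Zhang, and G.~Lerman.
A well-tempered landscape for non-convex robust subspace recovery.
\emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{NNSS}
S.~Neumayer, M.~Nimmer, S.~Setzer, and G.~Steidl.
On the robust PCA and Weiszfeld's algorithm.
arXiv:1902.04292, 2019.

\bibitem{NNSS2}
S.~Neumayer, M.~Nimmer, S.~Setzer, and G.~Steidl.
On the rotational invariant $L_1$-norm PCA.
arXiv:1902.03840, 2019.

\bibitem{SV}
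N.~D. Shyamalkumar and K.~Varadarajan.
Efficient subspace approximation algorithms.
\emph{Discrete \& Computational Geometry}, 47, 2012.

\end{thebibliography}
\end{document}
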